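# Rethinking Batch-Equivalent Editing under Feedback: The Exact Trade-off Between Optimality and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential *locate-then-edit* methods can reproduce the batch least-squares solution after every edit, and this solution is stable when the targets are bounded. Targets computed on the already edited model need not be bounded. We study one linear layer with bounded keys, in the worst case over streams whose targets are at most a constant plus $\gamma$ times the current drift of the layer's output. We determine how small the weight perturbation can be kept by **any** editor whose loss always stays within a factor $\rho$ of the batch optimum.

The answer is governed by an explicit frontier $\rho^*(\gamma)$, which rises from $1$ at $\gamma=1/2$ to $2$ at $\gamma=1$ and is infinite beyond. In fixed dimension $d$, and off the phase boundary, the minimax perturbation after $T$ edits is $\Theta(\sqrt T)$ on the stable side. On the unstable side it is $T^{E+o(1)}$, with an explicit exponent $E$ that grows linearly in $d$. One editor, which multiplies the batch solution by a scalar and does not know $\gamma$, attains both rates.

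In dimension $d\ge T$, a constant ratio suffices for $O(\sqrt T)$ growth whenever $\gamma<1$. For $\gamma>1$, polynomial growth requires ratio $\Omega(T/\log T)$, within a logarithm of the ratio obtained by never editing.

## 1 Introduction

Knowledge editing changes individual facts in a language model without retraining it. In the *locate-then-edit* (LTE) framework [2, 3], a fact is a key–value pair that is written into a feed-forward weight matrix by least squares. Deployed models receive such requests one at a time, and long sequences of edits often end in an abrupt collapse, accompanied by explosive growth of the edited weights [1, 7].

Liu et al. [1] argue that optimality is the cure. Their sequential editor equals the batch optimum at every step. For bounded residuals and well-conditioned keys, they show that its perturbation stays bounded, whereas history-regularized and history-agnostic editors admit logarithmic and linear growth.

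These bounds do not cover the explosive phase. As the authors observe, the residuals can scale with the current weights. The reason is that targets are commonly optimized on the edited model, so that each edit affects the data of later edits. This is also the case in the Dynamic-$v$ variant of [1], which has the best success rate in their multi-layer experiments.

Two questions follow. (1) Does batch optimality still give stability when the targets depend on the edited model? (2) If it does not, how much optimality must be given up, and which editor gives up the least?

We answer both questions in the worst case, for one linear layer with bounded keys. We measure feedback by a gain $\gamma$ and optimality by the competitive ratio $\rho$ on the batch objective. Our lower bounds hold for all editors, whatever their memory or running time.

- **An exact frontier.** In fixed dimension, we find the minimax growth exponent for every $(\gamma,\rho)$ off the phase boundary (Theorem 5.1). For $d\ge2$, exact batch equivalence loses stability once $\gamma>1/2$. A loss of $6\%$ restores it at $\gamma=3/4$, and ratio $2$ restores it for every $\gamma<1$.
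- **An optimal editor.** A single shrinkage rule attains the minimax exponent in both phases (Section 4.2).
- **A barrier at gain one.** For $\gamma>1$ and $C\rho\le T\le d\rho$, the minimax perturbation is $\exp(\Theta(T/\rho))$ (Theorem 5.2). This covers the regime where there are fewer edits than dimensions.
- **Well-conditioned keys.** Under the conditioning assumption of [1], the threshold shifts by a term of order $1/d$, but the blow-up remains (Theorem 5.3).

## 2 Related Work

### 2.1 Sequential LTE Editing

ROME [2] and MEMIT [3] introduced the least-squares updates, and AlphaEdit [4] added a null-space projection and the Gram matrix of past keys. SimIE [5], RLSEdit [6] and the batch-equivalent editor of [1] simulate or reproduce a batch solution by a recursion. The long-run guarantees in [1, 6] assume bounded residuals or convergent moments. Spectral signatures of collapse are studied in [8].

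The closest work on feedback is by Liu, Zhu, Miao and Fujisawa [7], to whom we owe the idea that targets and weights amplify each other. They derive approximately exponential growth for the history-agnostic rank-one update from empirically fitted scaling relations. Their remedy is to rescale each target to a fixed norm, which in our terms sets $\gamma=0$. They do not consider lower bounds over editors or the trade-off with optimality.

### 2.2 Least Squares in a Feedback Loop

The constant $1/2$ is classical for exact least squares. It appears in Ljung's positive-real condition [9]. It also corresponds to Hassibi and Kailath's bound of four on the energy gain of recursive least squares for filtered errors [10]. Rupp and Sayed [11] analyze Gauss–Newton recursions as feedback systems, and the LMS algorithm is known to be $H^\infty$-optimal [12].

We do not claim the constant $1/2$ as new. Those works study particular recursions or energy-gain criteria. Our contribution is the minimax solution over all approximately optimal algorithms, with its frontier and growth exponents. The form of our editor recalls positive-part James–Stein shrinkage [13], although the factor and its purpose differ.

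## 3 Background

**Editing Objective.** Let $W_0\in\mathbb R^{d_{\rm out}\times d}$ be the pretrained weight and $K_0$ the matrix of preserved keys. Edit $t$ has key $k_t$ and desired value $v_t$. Its *target* is $u_t=v_t-W_0k_t$.

We use the objective of [1, 3], with weights $\lambda_1$ on the edits and $\lambda_2$ on preservation. Assume $C_0=(\lambda_2/\lambda_1)K_0K_0^\top\succ0$, and replace $k$ by $C_0^{-1/2}k$ and the perturbation $\Delta$ by $\Delta C_0^{1/2}$. Up to a constant factor the objective becomes

$$\mathcal L_t(\Delta)=\sum_{s\le t}|\Delta k_s-u_s|^2+\|\Delta\|_F^2 .$$

In these coordinates, $\|\Delta\|_F$ is a fixed multiple of the pretrained-knowledge leakage of [1]. Throughout, keys satisfy $|k_t|^2\le G$.

**Batch Solution.** Put $A_t=I+\sum_{s\le t}k_sk_s^\top$ and $\|\Delta\|_A^2=\operatorname{tr}(\Delta A\Delta^\top)$. Let $\Delta_t^*$ minimize $\mathcal L_t$, and define

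$$L_t=\mathcal L_t(\Delta_t^*),\qquad V_t=\|\Delta_t^*\|_{A_t}^2,\qquad U_t=\sum_{s\le t}|u_s|^2 .$$

Completing the square gives

$$\mathcal L_t(\Delta)=L_t+\|\Delta-\Delta_t^*\|_{A_t}^2,\qquad U_t=V_t+L_t. \tag{1}$$

Thus $V_t$ is the part of the target energy that the batch solution explains, and $L_t$ is the rest.

**Recursion.** Write $y_t=\Delta^*_{t-1}k_t$, and let $g_t=k_t^\top A_{t-1}^{-1}k_t\le G$ be the *leverage*. The standard recursive least-squares identities (see [1, 6, 14]) are

$$\Delta_t^*=\Delta^*_{t-1}+\frac{(u_t-y_t)k_t^\top A_{t-1}^{-1}}{1+g_t},\qquad L_t=L_{t-1}+\frac{|u_t-y_t|^2}{1+g_t}. \tag{2}$$

We also use $\det A_t=(1+g_t)\det A_{t-1}$ and $|y_t|^2\le g_tV_{t-1}$.

## 4 Method

### 4.1 Problem Formulation

An *editor* is any rule that maps the first $t$ key–target pairs to a perturbation $\Delta_t$.

**Definition 4.1 (Approximate Batch Equivalence).** An editor is *$\rho$-optimal* if $\mathcal L_t(\Delta_t)\le\rho L_t$ at every step of every stream. We write $\kappa=\rho-1$.

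The case $\rho=1$ is the batch equivalence of [1]. At the other extreme, never editing has ratio at most $1+Gt$. Indeed, if $Y$ and $K$ stack the targets and keys, then $L_t=\operatorname{tr}\big(Y(I+K^\top K)^{-1}Y^\top\big)\ge U_t/(1+Gt)$.

**Definition 4.2 (Feedback Gain).** A stream has *gain $\gamma$* for an editor if, at every step,

$$|u_t|\le1+\gamma\,|\Delta_{t-1}k_t| .$$

The additive constant only fixes the scale. After rescaling, common ways of computing targets fit this definition as follows.

| Target rule | Gain |
|---|---|
| Bounded targets computed on the original model [1], or norm-anchored [7] | $0$ |
| Bounded residual plus a fraction $1-\beta$ of the current drift (the interpolation of [1]) | $1-\beta$ |
| Current output plus a correction of norm at most $c\,\lvert h^0+\Delta_{t-1}k_t\rvert$, where the unedited hidden state $h^0$ is bounded | $1+c$ |

For an editor $\mathcal E$, let $R_T(\mathcal E)$ be the supremum of $\|\Delta_t\|_F$ over streams of gain $\gamma$ and length $t\le T$. We study

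$$R_T^*=\inf\{R_T(\mathcal E):\mathcal E\text{ is }\rho\text{-optimal}\}.$$

### 4.2 Shrunken Batch-Equivalent Editing

By (1), the $\rho$-optimal perturbations form the ellipsoid $\|\Delta-\Delta_t^*\|_{A_t}^2\le\kappa L_t$. The *shrunken batch-equivalent* (SBE) editor deploys the point of this ellipsoid with the smallest $A_t$-norm:

$$\Delta_t=\Big(1-\sqrt{\kappa L_t/V_t}\Big)_+\,\Delta_t^*, \tag{3}$$

with $\Delta_t=0$ if $V_t=0$. It is $\rho$-optimal by construction.

SBE runs the recursion (2) in the background and keeps the two scalars $L_t$ and $U_t$. It uses neither $\gamma$ nor $T$. For $\rho=1$ it is the editor of [1].

## 5 Stability Analysis

### 5.1 The Optimality–Stability Frontier

For $1/2<\gamma\le1$, let $b$ be the smaller root of $b^2-(3-\gamma)b+1=0$. Define

$$\rho^*(\gamma)=\begin{cases}1,&\gamma\le1/2,\\[2pt] 1+\dfrac{(2b-1)^3}{\gamma^2b^2},&1/2<\gamma\le1,\\[6pt] \infty,&\gamma>1.\end{cases}$$

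| $\gamma$ | 0.5 | 0.6 | 0.75 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|---|
| $\rho^*(\gamma)$ | 1 | 1.004 | 1.050 | 1.225 | 1.662 | 2 |

The pair $(\gamma,\rho)$ is in the **unstable phase** if $\rho<\rho^*(\gamma)$. It is in the **stable phase** if $\gamma<1/2$, or if $\gamma<1$ and $\rho>\rho^*(\gamma)$. The remaining pairs form the phase boundary.

In the unstable phase, put

$$a^*=\max\Big\{a>\tfrac12:\ a+\gamma\,|1-a|\sqrt{\tfrac{\kappa}{2a-1}}\le\gamma\Big\},\qquad \theta=2a^*-1>0 .$$

Appendix A shows that the maximum exists. For $\rho=1$ we have $\theta=2\gamma-1$. For $\gamma>1$ we have $\theta>1$, whatever the value of $\rho$.

**Theorem 5.1 (Minimax Growth).** Fix $d$, $G$, $\gamma$ and $\rho$, and let $T\to\infty$.

1. In the stable phase, $R_T^*=\Theta(\sqrt T)$.
2. In the unstable phase, $R_T^*=T^{E+o(1)}$, where
$$E=\tfrac12\max\{1+(d-1)\theta,\ d\theta\}.$$

SBE attains both rates. Each lower bound is witnessed by a stream that does not depend on the editor.

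The transition in $\rho$ is abrupt. For $1/2<\gamma<1$, as $\rho$ increases to $\rho^*(\gamma)$, the parameter $\theta$ decreases to $2b-1>0$. For $d\ge2$, the exponent then jumps to $1/2$.

The definition of $a^*$ comes from a balance. Suppose each target is $a$ times the batch prediction. Then $V_t$ and $L_t$ grow in the proportion $(2a-1):(1-a)^2$. That proportion determines how far a $\rho$-optimal editor may shrink its output. The process sustains itself when $\gamma$ times the shrunken output still reaches the target. Appendix C shows that this amplification can be repeated in each coordinate in turn.

### 5.2 High Dimension

The constants in Theorem 5.1 can be exponential in $d$. In practice $T$ is often smaller than $d$, so we also need bounds that are uniform in the dimension.

**Theorem 5.2 (Dimension-Free Bounds).** The following hold with constants independent of $d$, $d_{\rm out}$ and $T$. SBE attains all the upper bounds.

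1. If $\gamma<1$ and $\rho\ge2+G$, then $R_T^*=\Theta(\sqrt T)$. The same holds throughout the stable phase when $G\le G_0(\gamma,\rho)$, for some $G_0(\gamma,\rho)>0$.
2. In the unstable phase, $cT\le\log R_T^*\le CT$ whenever $C\le T\le d$.
3. If $\gamma>1$, then
$$cT/\rho\le\log R_T^*\le CT/\rho\qquad\text{whenever }C\rho\le T\le d\rho .$$
Here $c$ and $C$ depend only on $\gamma$ and $G$, so $\rho$ may grow with $T$.

In particular, let $\gamma>1$ and $d\ge T$. Any editor that keeps $\|\Delta_t\|_F\le B$ on all streams of gain $\gamma$, where $B\ge e$, has ratio $\Omega(T/\log B)$. Never editing has ratio $O(T)$. Above gain one, therefore, no update rule or regularizer is both stable and much better than doing nothing in the worst case. The way the targets are computed has to change.

### 5.3 Well-Conditioned Streams

The analysis in [1] assumes that the Gram matrix grows linearly in every direction. Call an infinite stream *$\alpha$-exciting* if $A_t\succeq\alpha(t+1)I$ for all $t\ge0$, where $\alpha>0$.

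**Theorem 5.3 (Growth under Excitation).** Fix $d$, $G$ and a pair $(\gamma,\rho)$ off the phase boundary. Put $\theta=0$ in the stable phase.

1. If $d\theta<1$, SBE has $\sup_t\|\Delta_t\|_F<\infty$ on every $\alpha$-exciting stream of gain $\gamma$.
2. If $d\theta>1$, then for every $\varepsilon>0$, SBE has $\|\Delta_t\|_F=O(t^{(d\theta-1)/2+\varepsilon})$ on every such stream.
3. If $d\theta>1$, then for every $\varepsilon>0$ there are $\alpha>0$ and one $\alpha$-exciting stream with the following property. It has gain $\gamma$ for every $\rho$-optimal editor, and every such editor has $\|\Delta_t\|_F\ge t^{(d\theta-1)/2-\varepsilon}$ for infinitely many $t$.

The constant bound of [1] for exact batch equivalence therefore survives feedback when $\gamma<\frac12+\frac1{2d}$. It fails, for sufficiently small $\alpha$, when $\gamma>\frac12+\frac1{2d}$.

Upper bounds are proved in Appendix B and lower bounds in Appendix C.

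## 6 Consequences for the Editing Hierarchy

**History-Agnostic Editing.** The history-agnostic update is

$$\Delta_t=\Delta_{t-1}+\frac{(u_t-\Delta_{t-1}k_t)k_t^\top}{1+|k_t|^2}.$$

For $\gamma<1$, expanding the square gives

$$\|\Delta_t\|_F^2-\|\Delta_{t-1}\|_F^2\le\frac{|u_t|^2-|\Delta_{t-1}k_t|^2}{1+|k_t|^2}\le\frac1{1-\gamma^2}.$$

This editor therefore grows as $O(\sqrt T)$. For $1/2<\gamma<1$ and $d\ge2$, it is more stable than the batch-equivalent editor, which reverses the order found in [1].

**Interpolation Between Hierarchies.** With full history protection, the interpolation of [1] is

$$\Delta_t=\Delta_{t-1}+(r_t-\beta\Delta_{t-1}k_t)k_t^\top A_t^{-1},\qquad |r_t|\le1 .$$

It is history-regularized at $\beta=0$ and batch-equivalent at $\beta=1$. In fixed dimension, its worst-case growth is $O(\sqrt T)$ for $\beta=0$ and for $1/2<\beta\le1$. For $0<\beta<1/2$ it is $T^{1/2+(d-1)(1/2-\beta)+o(1)}$ (Appendix C.5). For $d\ge2$, a partial correction can thus be worse than both endpoints, even with bounded residuals.

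**Role of Post-Hoc Regularization.** With bounded residuals, post-hoc regularization inherits the growth bound of its base editor [1]. Under feedback it can change the growth class. SBE is a post-hoc regularizer, and for $1/2<\gamma<1$ and $\rho>\rho^*(\gamma)$ it reduces growth from $T^{\Theta(d)}$ to $O(\sqrt T)$.

## 7 Conclusion and Limitations

When targets depend on the edited model, optimality and stability compete. We determined the trade-off over all editors and gave an editor that attains it. Below gain one, a constant loss of optimality buys stability. Above gain one, no constant loss does.

The results concern one linear layer and the least-squares objective. The upper bounds allow adaptively chosen keys, so they apply to each layer of a deeper editor that satisfies the key and gain conditions. They do not establish equivalence with multi-layer batch editing.

The lower bounds use carefully ordered streams. We do not claim them for independent keys or for any particular target optimizer, and we report no experiments. We have not determined the growth on the phase boundary. Our dimension-free bounds locate the frontier exactly only in the limit of small $G$.

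## Appendix A: The Frontier

Positive constants $c,C$ may change from line to line. Define

$$\bar a(z)=\gamma(1-\sqrt{\kappa z})_+,\qquad \zeta(a)=\frac{(1-a)^2}{2a-1},\qquad S=\{a>\tfrac12:a\le\bar a(\zeta(a))\}.$$

The set $S$ is the one that defines $a^*$.

**Lemma A.1.** In the stable phase, $S$ is empty. In the unstable phase, $a^*=\max S$ exists, and it is a limit of points $a>1/2$, $a\ne1$, with $a<\bar a(\zeta(a))$. If $\gamma>1$, then $a^*>1$ and $a^*=\bar a(\zeta(a^*))$.

*Proof.* We have $S\subseteq(1/2,\gamma]$, with equality if $\kappa=0$. This settles the cases $\gamma\le1/2$ and $\kappa=0$. Now let $\kappa>0$.

For $1/2<\gamma<1$, a point $a\in(1/2,\gamma]$ lies in $S$ exactly when

$$\kappa\le h(a):=\frac{(1-a/\gamma)^2(2a-1)}{(1-a)^2}.$$

The function $h$ vanishes at both endpoints. In between, $(\log h)'$ has the sign of

$$a(\gamma-a)-(2a-1)(1-a)=a^2-(3-\gamma)a+1 .$$

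So $h$ increases strictly up to $b$ and decreases strictly afterwards. Substituting $\gamma-b=(2b-1)(1-b)/b$ gives $h(b)=\rho^*(\gamma)-1$. The claims follow.

For $\gamma=1$ and $\kappa<1$, we have $S=[(1+\kappa)/2,1]$, with strict inequality in the interior.

For $\gamma>1$, the function $a-\bar a(\zeta(a))$ is strictly increasing on $[1,\gamma]$. It is negative at $1$ and positive at $\gamma$. ∎

## Appendix B: Upper Bounds

In this appendix the editor is SBE and the stream has gain $\gamma$. By (3),

$$|u_t|\le1+\bar a(L_{t-1}/V_{t-1})\,|y_t|, \tag{4}$$

where the last term is zero if $V_{t-1}=0$. Since $|y_t|^2\le GV_{t-1}$, every step satisfies

$$V_t\le C(V_{t-1}+1),\qquad U_t\le C(U_{t-1}+1). \tag{5}$$

### B.1 A Potential Function

Let $\theta'=0$ in the stable phase. In the unstable phase, let $\theta'$ be any number greater than $\theta$. Put

$$P(a,z)=(1-a)^2-(2a-1)z .$$

**Lemma B.1.** There is a nonincreasing $C^2$ function $\psi:[0,\infty)\to[0,\infty)$, vanishing for large $z$, such that $H(a,z):=2a-1+\psi'(z)P(a,z)$ satisfies

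$$\sup\{H(a,z):z\ge0,\ |a|\le\bar a(z)\}<\theta'.$$

*Proof.* If $2\gamma-1<\theta'$, take $\psi=0$. This covers $\kappa=0$, $\gamma<1/2$ and $\gamma=1$. We may therefore assume $\kappa>0$, $\gamma\neq1$ and $\gamma\ge a_1:=(1+\theta')/2$.

*Case $\gamma<1$.* Choose $z_1\ge0$ with $\bar a(z_1)=a_1$. We claim that $P(\bar a(z),z)>0$ on $[0,z_1]$.

Suppose not, and let $a=\bar a(z)\ge a_1$ satisfy $P(a,z)\le0$. Then $a>1/2$ and $z\ge\zeta(a)$, so $a\le\bar a(\zeta(a))$. Hence $a\in S$, which contradicts Lemma A.1.

By continuity, $P(\bar a(z),z)\ge p_0>0$ on $[0,z_3]$ for some $z_3>z_1$. Since $P$ decreases in $a$ for $a\le1$, the same bound holds for all $|a|\le\bar a(z)$.

Pick $z_2\in(z_1,z_3)$. Take $\psi'=-2/p_0$ on $[0,z_2]$, $\psi'\le0$ on $[z_2,z_3]$, and $\psi=0$ afterwards. Then $H\le-1$ for $z\le z_2$. For $z\ge z_2$ we have $H\le2\bar a(z_2)-1<\theta'$.

*Case $\gamma>1$.* Put $z^*=\zeta(a^*)$, so that $0<z^*<a^*-1$, and put $p=1/(a^*-1-z^*)$. The function $P(\cdot,z^*)$ is convex, vanishes at $a^*$, and has slope $2/p$ there. Hence

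$$2a-1-pP(a,z^*)\le\theta\qquad\text{for all real }a. \tag{6}$$

Take $\psi'=-p$ on $[0,z^*]$, $\psi'\in[-p,0]$ on $[z^*,z^*+\delta]$, and $\psi=0$ afterwards.

Let $z\le z^*$. If $a\ge1/2$, then $P(a,z)\ge P(a,z^*)$, so $H\le\theta$ by (6). If $a<1/2$, then $P>0$ and $H<0$.

Let $z\ge z^*$. Then $a\le\bar a(z^*)=a^*$, so $2a-1\le\theta$. On $[z^*,z^*+\delta]$, the value $H$ is a convex combination of $2a-1$ and $2a-1-pP(a,z)$. The latter is at most $\theta+C\delta$ by (6). Taking $\delta$ small finishes the proof. ∎

**Lemma B.2.** There is a constant $C$, depending only on $\gamma,\rho,\theta'$ and $G$, such that

$$V_t\le C^d\sum_{s=1}^t\Big(\frac{\det A_t}{\det A_s}\Big)^{\theta'}.$$

In the stable phase, there is $g_0(\gamma,\rho)>0$ such that $G\le g_0$ implies $V_t\le Ct$.

*Proof.* Define $\Phi(V,L)=Ve^{\psi(L/V)}$, with $\Phi(0,L)=0$. Then $V\le\Phi\le CV$. The function is homogeneous of degree one and equals $V$ when $L/V$ is large. So its gradient is bounded, and its Hessian has norm at most $C/V$.

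Write $\Phi_t=\Phi(V_t,L_t)$. We show that, for a small constant $g_0$,

$$\Phi_t\le(1+\theta'g_t)\Phi_{t-1}+C\qquad\text{whenever }g_t\le g_0. \tag{7}$$

Drop the index $t$, put $z=L_{t-1}/V_{t-1}$, and fix a large constant $Y_0\ge1$. If $|y|\le Y_0$, the increments of $V$ and $L$ are bounded, and (7) follows.

Otherwise, put $a=\langle u,y\rangle/|y|^2$ and $\xi=|u-y|^2/|y|^2$. Then $\xi\ge(1-a)^2$, and (4) gives $|a|\le\bar a(z)+1/Y_0$. By (1) and (2),

$$V_t-V_{t-1}=|y|^2\big(2a-1+O(g)\big),\qquad L_t-L_{t-1}=|y|^2\big(\xi+O(g)\big).$$

Both increments are $O(|y|^2)$, and $|y|^2\le gV_{t-1}$. For small $g_0$, Taylor's formula and $\psi'\le0$ give

$$\begin{aligned}\Phi_t-\Phi_{t-1}&=e^{\psi(z)}|y|^2\big[2a-1+\psi'(z)\big(\xi-(2a-1)z\big)+O(g)\big]\\&\le e^{\psi(z)}|y|^2\big[H(a,z)+O(g)\big].\end{aligned}$$

On bounded sets of $a$, the function $H$ is Lipschitz in $a$, uniformly in $z$. By Lemma B.1, the bracket is at most $\theta'$ once $Y_0$ is large and $g_0$ is small. Finally $e^{\psi(z)}|y|^2\le g\Phi_{t-1}$, which proves (7). The second claim of the lemma follows at once.

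It remains to handle large leverages. The Sherman–Morrison formula gives

$$\operatorname{tr}A_{t-1}^{-1}-\operatorname{tr}A_t^{-1}=\frac{|A_{t-1}^{-1}k_t|^2}{1+g_t}\ge\frac{g_t^2}{G(1+G)}. \tag{8}$$

Hence $\sum_tg_t^2\le G(1+G)d$, and at most $Cd$ steps have $g_t>g_0$. By (5), these steps satisfy $\Phi_t\le C\Phi_{t-1}+C$. At the other steps, use (7) together with $1+\theta'g\le(1+g)^{\theta'}e^{\theta'g^2/2}$. Unrolling the recursion proves the first claim. ∎

### B.2 Upper Bounds in Theorems 5.1 and 5.3

Let $\lambda\in[1,1+Gt]$ be the smallest eigenvalue of $A_t$. Then $\|\Delta_t\|_F^2\le V_t/\lambda$ and $\det A_t\le\lambda(1+Gt)^{d-1}$. For fixed $d$, Lemma B.2 gives

$$\|\Delta_t\|_F^2\le Ct(1+Gt)^{(d-1)\theta'}\lambda^{\theta'-1}\le Ct^{\,1+(d-1)\theta'+(\theta'-1)_+}.$$

Take $\theta'=0$ in the stable phase, and let $\theta'\downarrow\theta$ in the unstable phase. This gives the upper bounds of Theorem 5.1.

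On an $\alpha$-exciting stream, $\det A_t/\det A_s\le C(t/s)^d$ and $\lambda\ge\alpha t$. Hence

$$\|\Delta_t\|_F^2\le\frac Ct\sum_{s\le t}(t/s)^{d\theta'}.$$

This is $O(1)$ if $d\theta'<1$, and $O(t^{d\theta'-1})$ if $d\theta'>1$. Parts 1 and 2 of Theorem 5.3 follow.

### B.3 Upper Bounds in Theorem 5.2

*Part 1.* Since $\|\Delta_t\|_F^2\le V_t\le U_t$, the case of small $G$ follows from Lemma B.2. Now let $\gamma<1$ and $\kappa\ge1+G$.

If $|u_t|\le1+a|y_t|$ with $0\le a<1$, then $|u_t|\le(1+a|u_t-y_t|)/(1-a)$. By (2), this implies

$$U_t-U_{t-1}\le r(L_t-L_{t-1})+C_{a,r}\qquad\text{for every }r>\frac{(1+G)a^2}{(1-a)^2}. \tag{9}$$

Let $\mathsf P(r)$ be the statement that $U_t\le rL_t+C_rt$ for all $t$, with a constant independent of the stream and the dimensions. Taking $a=\gamma$ in (9) proves $\mathsf P(r)$ for some integer $r\ge1$.

Assume $\mathsf P(r)$. Call step $t$ *large* if $U_{t-1}\ge(r+1)C_rt$. At a step that is not large, (5) gives $U_t\le Ct$. At a large step, $\mathsf P(r)$ gives $U_{t-1}\le(r+1)L_{t-1}$, that is, $V_{t-1}\le rL_{t-1}$. So (4) holds there with $a=(1-\sqrt{\kappa/r})_+$.

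If $r\ge2$, this value of $a$ satisfies

$$\frac{(1+G)a^2}{(1-a)^2}\le(\sqrt r-\sqrt\kappa)_+^2\le(r-\kappa)_+<r-1 .$$

By (9), the quantity $U_t-(r-1)L_t$ increases by at most a constant at each large step. At every other step it is at most $Ct$. Induction on $t$ proves $\mathsf P(r-1)$.

We thus descend to $\mathsf P(1)$. For $r=1$ we have $a=0$, so $|u_t|\le1$ at large steps. The same induction gives $U_t\le Ct$.

*Parts 2 and 3.* If $\Delta_t\ne0$, then $V_t>\kappa L_t$, so $U_t>\rho L_t$. Therefore, in all cases,

$$\|\Delta_t\|_F^2\le U_t/\rho,$$

because $\|\Delta_t\|_F^2\le\|\Delta_t^*\|_F^2\le L_t$. It follows that $U_t\le(1+2\gamma^2G/\rho)U_{t-1}+2$, and so

$$R_T(\mathrm{SBE})^2\le\frac{2T}{\rho}\exp\big(2\gamma^2GT/\rho\big).$$

This gives both upper bounds. ∎

## Appendix C: Lower Bounds

### C.1 Blocks of Edits

All targets will be multiples of the first output basis vector, so we treat them as scalars. Let $w\in\mathbb R^d$ be the first row of the current batch solution; its other rows vanish. For a direction $f\neq0$ in key space, define

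$$\nu(f)=f^\top A^{-1}f,\qquad X(f)=\frac{(w\cdot f)^2}{\nu(f)}\le V,\qquad z(f)=\frac L{X(f)} .$$

For any $\rho$-optimal editor, (1) and Cauchy–Schwarz give $|(\Delta-\Delta^*)f|\le\sqrt{\kappa L\nu(f)}$. Hence

$$|\Delta f|\ge\big(1-\sqrt{\kappa z(f)}\big)\,|w\cdot f|. \tag{10}$$

Fix $a>1/2$ with $a\ne1$, and fix $\sigma\in(0,1]$, such that

$$a\le\bar a\big((1+\sigma)\zeta(a)\big). \tag{11}$$

Write $\zeta=\zeta(a)$, $\eta=|1-a|$, $\vartheta=2a-1$ and $\tau=\sigma/8$. In C.1 and C.2, constants depend only on $G$, $\sigma$ and a compact interval in $(1/2,\infty)$ containing $a$. In particular, they do not depend on $d$, $\rho$ or $\eta$.

Call $f$ *safe* if $z(f)\le(1+\sigma)\zeta$. By (10) and (11), every $\rho$-optimal editor satisfies

$$\gamma|\Delta f|\ge a|w\cdot f|\qquad\text{for every safe }f. \tag{12}$$

The *block* $(f,\mu)$ consists of $n$ copies of the key $k=\sqrt{\mu/n}\,f$, where $n=\lceil\mu|f|^2/G\rceil$. Each copy has target $a\,w\cdot k$, where $w$ is the batch solution just before that copy. The block adds $\mu ff^\top$ to $A$. It does not depend on the editor.

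If $w\cdot f=0$, all targets of the block vanish. The block then obeys the gain condition and leaves $w$ and $L$ unchanged. The next lemma treats the other case. Its proof allows any number $n$ of copies, provided the leverages are at most $G$.

**Lemma C.1.** Let $f$ be safe, and put $p=\mu\nu(f)$ at the start of the block $(f,\mu)$.

1. During the block, $X(f)$ does not decrease and $(z(f)-\zeta)X(f)$ does not increase. So $f$ stays safe, and the block has gain $\gamma$ for every $\rho$-optimal editor.
2. The block divides $\nu(f)$ by $1+p$ and multiplies $X(f)$ by at least $c(1+p)^\vartheta$.
3. If $p=1$, the block changes $w$ by $\chi\,(w\cdot f)A^{-1}f/\nu(f)$, where $c\eta\le|\chi|\le C\eta$. Here $w$, $A$ and $\nu$ are taken at the start.

*Proof.* By (2), one copy with leverage $g$ acts by

$$\nu'=\frac{\nu}{1+g},\qquad w'\cdot f=\frac{1+ag}{1+g}\,w\cdot f,\qquad X'=\frac{(1+ag)^2}{1+g}X,\qquad L'=L+\frac{\eta^2gX}{1+g}.$$

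Thus $X'-X\ge\vartheta gX/(1+g)$, and so $L'-L\le\zeta(X'-X)$. Together with (12), this proves part 1.

The leverages are $g_i=g_1/(1+(i-1)g_1)$, with $g_1=p/n\le G$. They satisfy $\prod(1+g_i)=1+p$ and $\sum g_i^2\le G^2+G$. Part 2 now follows from $\log(1+ag)\ge a\log(1+g)-a^2g^2/2$.

The vector $A^{-1}f$ keeps its direction during the block. So the change in $w$ has the stated form, with

$$1+\chi=\prod_i\Big(1+(a-1)\frac{g_i}{1+g_i}\Big).$$

For $p=1$ we have $g_i/(1+g_i)=1/(n+i)$, and these numbers sum to a value in $[1/2,1]$. This proves part 3. ∎

### C.2 Amplifying and Changing Coordinate

Let $e_1,\dots,e_d$ be the standard basis. Call coordinate $j$ *ready* if

- $A\succeq I$, and $Ae_i=e_i$ and $w\cdot e_i=0$ for all $i>j$;
- $e_j$ is safe and $\nu(e_j)\ge c_0\eta^2$, where $c_0$ is a sufficiently small constant.

**Lemma C.2.** Suppose $j$ is ready and $M\eta^2\ge C$. Put $\Lambda=c(M\eta^2)^\vartheta\ge2$.

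1. One block makes $\nu(e_j)=1/M$ and $z(e_j)\le(1+\sigma/4)\zeta$, and multiplies $X(e_j)$ by at least $2\Lambda$.
2. If $j<d$, two further blocks make $j+1$ ready. Then $X(e_{j+1})$ is at least half the value of $X(e_j)$ after part 1.

These blocks have gain $\gamma$ for every $\rho$-optimal editor, and satisfy $\sum\mu|f|^2\le CM$.

*Proof.* For part 1, use the block $(e_j,\,M-1/\nu(e_j))$. It has $1+p=M\nu(e_j)\ge c_0M\eta^2$. By Lemma C.1, $X(e_j)$ grows by a factor of at least $2\Lambda\ge4$. Hence $z(e_j)-\zeta\le\sigma\zeta/4$.

For part 2, put $x^2=X(e_j)$ and define

$$F=[\sqrt M\,e_j,\ e_{j+1}],\qquad \Sigma=F^\top A^{-1}F,\qquad q=F^\top w .$$

Initially $\Sigma=I$ and $q=(\pm x,0)^\top$. By the Woodbury identity, a block $(Fh,\mu)$ adds $\mu hh^\top$ to $\Sigma^{-1}$.

*Step 1: tilt.* Let $f=F(1,\tau)^\top$. Then $X(f)=x^2/(1+\tau^2)$, so

$$z(f)\le(1+\tau^2)(1+\sigma/4)\zeta, \tag{13}$$

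and $f$ is safe. Apply the block along $f$ with $p=1$. It has $\mu|f|^2\le M+1$. By Lemma C.1, (13) still holds afterwards, and now

$$I\preceq\Sigma^{-1}\preceq2I,\qquad c\eta x\le|q_2|\le C\eta x,\qquad |q|\le Cx .$$

Put $Q=q^\top\Sigma^{-1}q$. Cauchy–Schwarz gives $Q\ge X(f)\ge x^2/(1+\tau^2)$. Therefore $Q$ and $|q|^2$ are both within constant factors of $x^2$.

*Step 2: align.* Let $h\in\mathbb R^2$ be a unit vector orthogonal to $q$. Then $|h_1|=|q_2|/|q|\le C\eta$. Apply the block $(Fh,N)$ with

$$N=\frac{2Q}{\tau q_2^2}\le\frac C{\eta^2}.$$

Since $w\cdot Fh=0$, this block leaves $w$ and $L$ unchanged. It has $N|Fh|^2\le C(M+\eta^{-2})\le CM$.

The new value of $\Sigma$ is

$$\Sigma-\frac{\Sigma hh^\top\Sigma}{1/N+h^\top\Sigma h}=\frac{qq^\top}{Q}+D,\qquad 0\preceq D\preceq\frac2NI .$$

To see this, note that $\Sigma-\Sigma hh^\top\Sigma/(h^\top\Sigma h)=qq^\top/Q$, and that $|\Sigma h|^2\le h^\top\Sigma h$ and $h^\top\Sigma h\ge1/2$.

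Reading off the $(2,2)$ entry gives

$$q_2^2/Q\le\nu(e_{j+1})\le(1+\tau)\,q_2^2/Q .$$

The lower bound is at least $c\eta^2$, with a constant that does not involve $c_0$. The upper bound gives $X(e_{j+1})\ge Q/(1+\tau)\ge x^2/2$. By (13),

$$z(e_{j+1})\le(1+\tau)(1+\tau^2)(1+\sigma/4)\zeta\le(1+\sigma)\zeta .$$

Coordinates beyond $j+1$ are untouched, so $j+1$ is ready. ∎

### C.3 Lower Bounds in Theorems 5.1 and 5.2

**The seed.** Begin with $n\ge J/G$ copies of the key $\sqrt{J/n}\,e_1$, each with target $1$. Such targets always obey the gain condition. Afterwards,

$$\nu(e_1)=\frac1{1+J},\qquad X(e_1)=V=\frac{nJ}{1+J},\qquad z(e_1)=\frac1J .$$

Taking $n=T$ and $J=\max\{1,4\kappa\}$ in (10) gives $R_T^*\ge c\sqrt T$ for all large $T$. This holds for every $\gamma$ and $\rho$, uniformly in $d$. It proves the lower bounds in part 1 of both theorems.

**The sweep.** Now take $n=\lceil T/2\rceil$ and $J=1/\zeta$. Suppose $1\le j\le d$, $M\eta^2\ge C$ and $T\ge CjM$. The seed respects the key bound and makes coordinate $1$ ready, with $X(e_1)\ge cT$.

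Apply Lemma C.2 to coordinates $1,\dots,j$, stopping after part 1 in the last one. This takes $O(jM)$ further edits, so the stream has length at most $T$.

When $j$ becomes ready, $X(e_j)\ge cT\Lambda^{j-1}$ and $\nu(e_j)\ge c_0\eta^2$. At the end, $X(e_j)\ge cT\Lambda^j$ and $\nu(e_j)=1/M$. At both times, (12) gives $\|\Delta\|_F^2\ge(a/\gamma)^2X(e_j)\nu(e_j)$. Therefore

$$(R_T^*)^2\ge c\gamma^{-2}\,T\max\{\eta^2\Lambda^{j-1},\ \Lambda^j/M\},\qquad \Lambda=c(M\eta^2)^\vartheta. \tag{14}$$

**Theorem 5.1, part 2.** By Lemma A.1, condition (11) holds for some $a\ne1$ arbitrarily close to $a^*$ and some $\sigma>0$. Take $j=d$ and $M=cT/d$ in (14). This gives

$$(R_T^*)^2\ge cT^{\max\{1+(d-1)\vartheta,\ d\vartheta\}}.$$

Letting $a\to a^*$ finishes the proof.

**Theorem 5.2, part 2.** Fix one such $a$, and a constant $M$ with $\Lambda\ge e^2$. Take $j=\lfloor T/(CM)\rfloor\le d$. Then (14) gives $\log R_T^*\ge cT$ for large $T$.

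**Theorem 5.2, part 3.** Take $\sigma=1$ and $a=1+\eta$, where

$$\eta=\frac{\gamma-1}{3\gamma\sqrt\rho}.$$

Then $a\in[1,2]$, $\vartheta\ge1$ and $\zeta\le\eta^2$. Condition (11) holds because

$$\eta+\gamma\sqrt{2\kappa}\,\eta\le\frac{(1+\sqrt2\gamma)(\gamma-1)}{3\gamma}\le\gamma-1 .$$

With $M=cT/j$, inequality (14) gives

$$R_T^*\ge\Big(\frac{cT}{j\rho}\Big)^{j/2}\qquad\text{for }1\le j\le d\text{ and }T\ge Cj\rho,$$

where the constants depend only on $\gamma$ and $G$. Choose $j=\lfloor T/(C'\rho)\rfloor$ with $C'$ large. Then $1\le j\le d$ whenever $C'\rho\le T\le d\rho$, and $R_T^*\ge e^j$. ∎

### C.4 Lower Bound in Theorem 5.3

Choose $a$ close to $a^*$, and $\sigma$ satisfying (11). Constants may now depend on $d,\gamma,\rho,a,\sigma$ and $G$, but not on $M$.

**Balancing.** Suppose $L/V\le(1+\sigma/4)\zeta$. Put $N=\|A\|/\tau$ and $f=w/|w|$. Apply blocks with $\mu=N$ along an orthonormal basis of $f^\perp$. They leave $w$, $L$ and $V$ unchanged.

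Let $A$ denote the matrix before these blocks. The Schur complement formula shows that afterwards

$$\frac1{\nu(f)}\ge f^\top Af-\frac{|Af|^2}N\ge(1-\tau)f^\top Af .$$

So $X(f)\ge(1-\tau)V$, and $f$ is safe. Now apply the block $(f,N)$.

The final Gram matrix is $A+NI$, which lies between $NI$ and $2NI$. The direction $f$ is still safe, and $X(f)$ is at least half the value of $V$ before balancing.

**Cycles.** Start with a seed of constant length and $J=1/\zeta$, followed by balancing. Suppose that at time $t_i$, just after a balancing step,

$$N_iI\preceq A\preceq2N_iI,$$

and let $X_i=X(f)$ for the direction $f$ of that step. Then $V\ge X_i$ and $L/V\le(1+\sigma)\zeta$.

Change coordinates linearly so that $A=I$ and $w$ is parallel to $e_1$. Predictions, leverages, $L$, $\nu$ and $X$ are invariant under this change. Coordinate $1$ is now ready, with $X(e_1)=V$.

Apply Lemma C.2 to all $d$ coordinates, splitting each block so that the key bound holds in the original coordinates. Squared key norms there are at most $2N_i$ times their values in the new coordinates. So this takes at most $CMN_i$ edits.

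At the end, $V\ge\Lambda^dX_i$ and $L/V\le(1+\sigma/4)\zeta$. In the new coordinates, $\operatorname{tr}A\le CM$ and $\nu(e_j)\le1/M$ for every $j$. Thus $\operatorname{tr}A^{-1}\le d/M$, and so $(M/d)I\preceq A\preceq CMI$.

Return to the original coordinates and balance again. The new quantities satisfy

$$\frac{MN_i}d\le N_{i+1}\le CMN_i,\qquad X_{i+1}\ge cM^{d\vartheta}X_i,\qquad t_{i+1}-t_i\le CN_{i+1}.$$

**Excitation.** For $M\ge2d$, the $N_i$ grow geometrically, so $t_i\le CN_i$. For $t_i\le t\le t_{i+1}$,

$$A_t\succeq N_iI\succeq\frac{c(t+1)}M\,I .$$

The finitely many earlier steps have $A_t\succeq I$. So the stream is $\alpha$-exciting for some $\alpha>0$.

**Growth.** Given $\delta>0$, choose $M$ so large that $cM^{d\vartheta}\ge(CM)^{d\vartheta-\delta}$. Then $X_i\ge cN_i^{d\vartheta-\delta}$. Apply (12) to the last balancing direction, which has $\nu(f)\ge1/(2N_i)$. When $d\vartheta-1-\delta>0$, this gives

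$$\|\Delta_{t_i}\|_F^2\ge\frac{cX_i}{N_i}\ge c\,t_i^{\,d\vartheta-1-\delta}.$$

Taking $a$ close enough to $a^*$ and $\delta$ small enough proves part 3 of Theorem 5.3. ∎

### C.5 The Interpolated Editor

By (2), the interpolated update of Section 6 is the exact batch solution for the targets $u_t=r_t+(1-\beta)y_t$. These have gain $\gamma=1-\beta$. Theorem 5.1 with $\rho=1$ therefore gives the upper bounds for $0<\beta<1/2$ and for $1/2<\beta\le1$.

For $\beta=0$, we have $A_t^{-1}k_t=A_{t-1}^{-1}k_t/(1+g_t)$. The identity in (8) then gives $\sum_t|A_t^{-1}k_t|^2\le d$. Hence $\|\Delta_T\|_F\le\sqrt{dT}$ by Cauchy–Schwarz.

For the lower bound when $0<\beta<1/2$, use the stream of C.3 with $a=\gamma=1-\beta$. Condition (11) holds because $\kappa=0$. During the seed, $0\le y_t<1$, so $r_t=1-\gamma y_t$ lies in $(0,1]$. After the seed, $r_t=0$. The stream is thus produced by residuals with $|r_t|\le1$, and (14) gives the stated exponent. ∎
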